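# Sharp asymptotics of the Moreau-Yosida path for the $H^1$-projection onto the Gibbs simplex with bounded BV right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Moreau-Yosida path for the $H^1$-projection of a function $\varphi$ onto the Gibbs simplex is studied on bounded Lipschitz domains. Suppose that $\varphi$ solves a homogeneous Neumann problem for $-\Delta+1$ whose right-hand side is bounded and of bounded variation. Then, as the penalty parameter $\gamma$ tends to infinity, the path converges with order $\gamma^{-1}$ in $L^\infty$ and $\gamma^{-3/4}$ in $H^1$. The limit of the rescaled $H^1$-error and a three-term expansion of the value function are determined. The order $3/4$ is exact if and only if the Lagrange multipliers jump on a set of positive surface measure. No assumption on the active sets is made. The main tool is a BV-estimate for the multipliers up to the boundary.

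## 1 Introduction

Phase-field models with $n\ge2$ phases arise in inpainting, data classification and topology optimization. Their unknowns are non-negative and sum to one, so gradient methods for these models require projections onto the Gibbs simplex. Let $\Omega\subset\mathbb R^d$, $d\ge1$, be non-empty, open and bounded with Lipschitz boundary $\Gamma$, and put $V:=H^1(\Omega)$ and $\mathbb V:=V^n$. The projection $\bar u$ of $\varphi\in\mathbb V$ solves

$$\theta_\infty:=\min\Big\{\tfrac12\|u-\varphi\|_{\mathbb V}^2\ \Big|\ u\in\mathcal G\Big\},\qquad \mathcal G:=\{u\in\mathbb V\mid u\ge0,\ \mathbf 1\cdot u=1\}.\tag{P}$$

Building on [9], Adam, Hintermüller and Surowiec [1] approximate $\bar u$ by the solutions $u^\gamma$ of

$$\theta(\gamma):=\min_{u\in\mathbb V}\ \tfrac12\|u-\varphi\|_{\mathbb V}^2+\gamma\int_\Omega p(u)\,dx,\qquad p(y):=\tfrac12|y_-|^2+\tfrac12(\mathbf 1\cdot y-1)^2,\tag{P$_\gamma$}$$

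where $y_\pm:=\max(\pm y,0)$ componentwise. They prove that $\gamma\mapsto u^\gamma$ is $1/2$-Hölder and locally Lipschitz continuous, that $u^\gamma\to\bar u$ in $\mathbb V$, and that $\theta$ is increasing, concave and $C^1$. They give no rate of convergence, although the effect of their parameter update depends on the behavior of $\theta$ at infinity.

Rates are known for related problems. For the scalar obstacle problem with bounded data, the error is $O(\gamma^{-1})$ in $L^\infty$, see [13, 8]. The classical order in the energy norm is $1/2$. Rodrigues and Santos [15] obtain this order for a parabolic system on the simplex with a different penalty, and [10] gives rates for state-constrained control. Closest to our work, Howison, Reisinger and Witte [11] predict the $H^1$-order $3/4$ for the penalized American put by formal matched asymptotics and observe it numerically. The order that they prove is $1/2$.

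We determine the asymptotics of (P$_\gamma$). Let $A:V\to V^*$ be the Riesz map, i.e., $-\Delta+1$ with the natural boundary condition, acting componentwise. Our main results assume

$$f:=A\varphi\in BV(\Omega)^n\cap L^\infty(\Omega)^n.\tag{H}$$

For $\varphi\in C^3(\overline\Omega)^n$, this says that the normal derivative of $\varphi$ vanishes. Under (H) we prove

$$\|u^\gamma-\bar u\|_{L^\infty}=O(\gamma^{-1}),\qquad \gamma^{3/2}\|u^\gamma-\bar u\|_{\mathbb V}^2\to c,\qquad \theta(\gamma)=\theta_\infty-\frac a\gamma+\frac b{\gamma^{3/2}}+o(\gamma^{-3/2}).$$

Here $2a$ is the squared $L^2$-norm of the multipliers of (P). The numbers $b$ and $c$ are integrals of one-dimensional layer energies over the jump set of these multipliers. They are positive exactly when this set has positive $\mathcal H^{d-1}$-measure. For large $\gamma$, the path is moreover Lipschitz continuous into $L^\infty$ as a function of $\gamma^{-1}$, and into $\mathbb V$ as a function of $\gamma^{-3/4}$. We assume neither strict complementarity nor regularity of the free boundaries.

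The key step is to show that the multipliers lie in $BV(\Omega)$. For scalar obstacle problems, the interior estimate goes back to Brézis and Kinderlehrer [4]. Here the phases are coupled, and the free boundaries may reach a boundary that is only Lipschitz, where $H^2$-regularity is not available. To our knowledge, neither the BV-estimate up to such a boundary nor the exact constants have been obtained before, even in the scalar case.

Section 2 contains the estimates for the path and the multipliers, and Section 3 identifies the limits. In Section 4 we apply the results to the path-following scheme of [1]. Section 5 shows that the orders are attained for smooth $f$ and that (H) cannot simply be dropped.

## 2 Sensitivity Analysis

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|$ for the Euclidean norm. Throughout, $\varepsilon:=1/\gamma$. From [1, Theorems 2.1 and 2.2] we use that $u^\gamma\to\bar u$ in $\mathbb V$, that $\theta\le\theta_\infty$, and that $\theta'(\gamma)=\int_\Omega p(u^\gamma)\,dx$.

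Set $\lambda^\gamma:=\gamma u^\gamma_-$, $\mu^\gamma:=\gamma(\mathbf 1\cdot u^\gamma-1)$ and $\eta^\gamma:=(\lambda^\gamma,\mu^\gamma)$. The first-order system of (P$_\gamma$) is $Au^\gamma+\gamma\nabla p(u^\gamma)=f$, or equivalently

$$\begin{gathered}Au^\gamma=f+\lambda^\gamma-\mu^\gamma\mathbf 1,\qquad \mathbf 1\cdot u^\gamma=1+\varepsilon\mu^\gamma,\\ \lambda^\gamma\ge0,\qquad u^\gamma+\varepsilon\lambda^\gamma\ge0,\qquad\lambda^\gamma\cdot(u^\gamma+\varepsilon\lambda^\gamma)=0.\end{gathered}\tag{1}$$

For $\varepsilon=0$ this is the KKT system of (P), and we write $u^\infty=\bar u$ and $\eta^\infty=\bar\eta=(\bar\lambda,\bar\mu)$. Given two parameters, we put $\delta u:=u^{\gamma_1}-u^{\gamma_2}$, and similarly for the multipliers.

We begin with the estimates that need no differentiability of $f$. The second one follows the classical argument of [5].

**Theorem 2.1.** *Let $\varphi\in\mathbb V$ and $f=A\varphi$.*

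1. *The path is globally Lipschitz continuous: there is $C$ such that $\|\delta u\|_{\mathbb V}\le C(\gamma_2-\gamma_1)/(1+\gamma_2)$ for $0<\gamma_1\le\gamma_2<\infty$.*
2. *If $f\in L^2(\Omega)^n$, then $\bar u$ has a unique multiplier $\bar\eta\in L^2(\Omega)^{n+1}$, and $\|u^\gamma-\bar u\|_{\mathbb V}\le\frac12\gamma^{-1/2}\|\bar\eta\|$.*
3. *If $f\in L^\infty(\Omega)^n$, there is $M\ge1$, depending only on $n$ and $\|f\|_{L^\infty}$, such that $|\eta^\gamma|,|Au^\gamma|\le M$ for all $\gamma\in(0,\infty]$. For $\gamma_1,\gamma_2\in[2M,\infty]$ and all $i$,*
$$\|\delta u_i\|_{L^\infty}\le6(n+1)M^2\,|\gamma_1^{-1}-\gamma_2^{-1}|.\tag{2}$$

*Proof.* Subtract the two first-order systems and test with $\delta u$. Since $\nabla p$ is monotone,
$$\|\delta u\|_{\mathbb V}\le(\gamma_2-\gamma_1)\|\nabla p(u^{\gamma_2})\|_{\mathbb V^*}.$$
The last norm is bounded, because the path is bounded in $\mathbb V$ and $\nabla p$ is Lipschitz. It also equals $\|u^{\gamma_2}-\varphi\|_{\mathbb V}/\gamma_2$. This proves 1.

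Next, $\nabla p(y)=m\mathbf 1-y_-$ with $m=\mathbf 1\cdot y-1$. If some $y_j\ge0$, then $\partial_jp(y)=m$. Otherwise $m<0$ and $\partial_jp(y)\le m$ for all $j$. In both cases $|m|\le|\nabla p(y)|$, and so $(y_i)_-\le2|\nabla p(y)|$. With $c_n:=\sqrt{4n+1}$, this gives
$$\gamma\sqrt{2p(u^\gamma)}=|\eta^\gamma|\le c_n\gamma|\nabla p(u^\gamma)|.$$

Let $f\in L^2(\Omega)^n$, and let $G\equiv1$ or $G(s)=\min\{(s-k)_+,1\}$. The map $T=G(p)\nabla p$ is Lipschitz, is the gradient of a convex function, and vanishes at $y_0:=\mathbf 1/n$. Hence $\nabla u^\gamma:\nabla (T(u^\gamma))\ge0$ and $(u^\gamma-y_0)\cdot T(u^\gamma)\ge0$. Testing with $T(u^\gamma)$ yields
$$\int_\Omega G(p(u^\gamma))\,|\nabla p(u^\gamma)|\,\big(\gamma|\nabla p(u^\gamma)|-|f-y_0|\big)\,dx\le0.$$
The choice $G\equiv1$ gives $\|\eta^\gamma\|\le c_n\|f-y_0\|$. If $f$ is bounded, take the second choice with $\gamma\sqrt{2k}=c_n\|f-y_0\|_{L^\infty}$. The integrand is then positive on $\{p(u^\gamma)>k\}$ and zero elsewhere, so $|\eta^\gamma|\le c_n\|f-y_0\|_{L^\infty}$ a.e.

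A weak $L^2$-cluster point $\bar\eta$ of $\eta^\gamma$ inherits these bounds, which provides $M$. It satisfies (1) with $\varepsilon=0$, since $(\lambda^\gamma,u^\gamma)\le0$ and $u^\gamma\to\bar u$. At almost every point some $\bar u_j$ is positive, and there $\bar\mu=f_j-A\bar u_j$. Thus $\bar\mu$, and then $\bar\lambda$, is unique.

By complementarity, $\delta\lambda\cdot\delta(u+\varepsilon\lambda)\le0$. Testing $A\delta u=\delta\lambda-\delta\mu\mathbf 1$ with $\delta u$ therefore gives
$$\|\delta u\|_{\mathbb V}^2+\varepsilon_1\|\delta\eta\|^2\le-(\varepsilon_1-\varepsilon_2)(\delta\eta,\eta^{\gamma_2}).\tag{3}$$
Taking $\varepsilon_2=0$ and using Young's inequality proves 2.

It remains to prove (2), for which we use the phases themselves as barriers. Put
$$\sigma:=|\varepsilon_1-\varepsilon_2|,\qquad z_i:=A^{-1}\delta\lambda_i,\qquad q:=A^{-1}\delta\mu,\qquad Q:=\|q_+\|_{L^\infty}+\sigma M.$$
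Then $\delta u_i=z_i-q$, and $Q<\infty$ by the weak maximum principle. The function $v:=z_i-Q+(Q/M)u_i^{\gamma_1}$ satisfies $Av\le\delta\lambda_i$. On $\{\delta\lambda_i>0\}$ we have
$$u_i^{\gamma_1}=-\varepsilon_1\lambda_i^{\gamma_1}\le0,\qquad u_i^{\gamma_2}\ge-\varepsilon_2\lambda_i^{\gamma_1}.$$
On this set, therefore, $\delta u_i\le\sigma M$, $z_i\le Q$ and $v\le0$. It follows that $\|v_+\|_V^2\le(\delta\lambda_i,v_+)\le0$. Hence
$$z_i\le Q(1-u_i^{\gamma_1}/M)\le2Q.$$
Sum the first inequality over $i$, and use $\mathbf 1\cdot u^{\gamma_1}\ge\frac12$ and $\mathbf 1\cdot\delta u=\varepsilon_1Aq+(\varepsilon_1-\varepsilon_2)\mu^{\gamma_2}$. We obtain
$$\varepsilon_1Aq+nq\le nQ-\frac Q{2M}+\sigma M.$$
The right-hand side is a non-negative constant. By the maximum principle it bounds $n\|q_+\|_{L^\infty}=n(Q-\sigma M)$. Thus $Q\le Q_*:=2(n+1)M^2\sigma$. Interchanging $\gamma_1$ and $\gamma_2$, we conclude that $|q|\le Q_*$ and $|z_i|\le2Q_*$. This proves 3. □

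To go beyond the order $1/2$, we need more regularity of the multipliers.

**Theorem 2.2.** *Under* (H), *$\bar\eta\in BV(\Omega)^{n+1}$ and*
$$|D\bar\eta|(\Omega)\le C\big(1+|Df|(\Omega)\big),$$
*where $C$ depends only on $\Omega$, $n$ and $\|f\|_{L^\infty}$.*

*Proof.* Each $\bar u_i\ge0$ solves a homogeneous Neumann problem with bounded Laplacian. In particular, $\bar u_i\in H^2_{\rm loc}(\Omega)\cap C^1(\Omega)$. Near $\Gamma$, a bi-Lipschitz flattening and an even reflection turn this problem into an interior equation in divergence form with bounded, uniformly elliptic coefficients. By [7, Theorems 8.17, 8.18 and 8.24], $\bar u$ is Hölder continuous on $\overline\Omega$, and
$$\sup_{\Omega\cap B_r(x)}\bar u_i\le C\Big(\inf_{\Omega\cap B_r(x)}\bar u_i+r^2\Big)$$
for $x\in\overline\Omega$ and $r\le r_0(\Omega)$.

Let $Z_i:=\{x\in\overline\Omega\mid\bar u_i(x)=0\}$ and $\rho:=\operatorname{dist}(\cdot,\Gamma)$. If $Z_i\ne\emptyset$, the Harnack inequality, the bound $\bar u_i\le1$ and the interior gradient estimate on $B_{\rho(x)/2}(x)$ give
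$$\bar u_i(x)\le C\operatorname{dist}(x,Z_i)^2,\qquad|\nabla\bar u_i(x)|\le C\Big(\rho(x)+\frac{\operatorname{dist}(x,Z_i)^2}{\rho(x)}\Big).\tag{4}$$

Since $\max_j\bar u_j\ge1/n$, we can cover $\overline\Omega$ by finitely many balls $B_r=B_r(x_0)$ such that some phase is positive on $\overline\Omega\cap B_{4r}$. We may also require that either $B_{4r}\subset\Omega$, or $x_0\in\Gamma$ and, after a rotation,
$$\Omega\cap B_{4r}=\{x_d>\ell(x')\}\cap B_{4r}$$
with $\ell:\mathbb R^{d-1}\to\mathbb R$ Lipschitz with constant $L\ge1$. The cover depends only on $\Omega$, $n$ and $M$. Fix one ball. The set $S:=\{i\mid Z_i\cap\overline B_{3r}\ne\emptyset\}$ has at most $n-1$ elements.

*Step 1: a local estimate.* Put $g:=f-\bar u$ and $\delta_\tau v:=v(\cdot+\tau)-v$. From (1),
$$\Delta\bar u_i=\bar\mu-\bar\lambda_i-g_i,\qquad n\bar\mu=\mathbf 1\cdot(g+\bar\lambda).$$
Kato's inequality [12] states that $\Delta|v|\ge\operatorname{sign}(v)\Delta v$ in distributions. For $v\in H^2_{\rm loc}$ the value of the sign on $\{v=0\}$ is immaterial, since $\Delta v=0$ a.e. there. We apply this to $v=\delta_\tau\bar u_i$. As $\delta_\tau\bar\lambda_i\,\delta_\tau\bar u_i\le0$, we can choose the sign so that $-\operatorname{sign}(v)\,\delta_\tau\bar\lambda_i=|\delta_\tau\bar\lambda_i|$. Therefore
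$$|\delta_\tau\bar\lambda_i|\le\Delta|\delta_\tau\bar u_i|+2|\delta_\tau g|+\frac1n\sum_{k=1}^n|\delta_\tau\bar\lambda_k|.\tag{5}$$

Let $\zeta\in C_c^\infty(\Omega\cap B_{2r})$ and $\chi_i\in C^\infty(\Omega\cap B_{2r})$, $i\in S$, take values in $[0,1]$, with $\chi_i=1$ near $Z_i\cap\Omega\cap B_{2r}$. Recall that $\bar\lambda_i=0$ off $Z_i$. For small $\tau$, it follows that $\zeta\chi_i\delta_\tau\bar\lambda_i=\zeta\delta_\tau\bar\lambda_i$ if $i\in S$, and $\zeta\delta_\tau\bar\lambda_i=0$ if $i\notin S$. Test (5) with $\zeta\chi_i$ and sum over $S$. Since $|S|\le n-1$, the last term can be absorbed:
$$\frac1n\sum_{k=1}^n\int\zeta|\delta_\tau\bar\lambda_k|\,dx\le2n\int\zeta|\delta_\tau g|\,dx+\sum_{i\in S}\int|\delta_\tau\bar u_i|\,|\Delta(\zeta\chi_i)|\,dx.$$
Divide by $|\tau|$ and let $\tau\to0$ along the coordinate axes. This yields
$$|D\bar\lambda|(\operatorname{int}\{\zeta=1\})\le C|Dg|(\Omega)+C\sum_{i\in S}\int|\nabla\bar u_i|\,|\Delta(\zeta\chi_i)|\,dx.\tag{6}$$
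Here $|Dg|(\Omega)\le|Df|(\Omega)+C$. For an interior ball, we take $\chi_i\equiv1$ and $\zeta=1$ on $B_r$, and (4) gives the required bound.

*Step 2: cut-offs at the boundary.* For a boundary ball we use sawtooth regions, a device from the boundary theory of harmonic functions, cf. [16, Chapter VII]. The height $t(x):=x_d-\ell(x')$ is comparable to $\rho$ on $\Omega\cap B_{2r}$. For $i\in S$ define
$$\Sigma_i:=(Z_i\cap\overline B_{3r})+\{y\mid y_d\ge2L|y'|\}.$$
This is the epigraph of a $2L$-Lipschitz function $\ell+\sigma_i$ with $\sigma_i\ge0$. Hence $\operatorname{dist}(x,\Sigma_i)$ is comparable to $(\sigma_i(x')-t(x))_+$. If $x=z+y\in\Sigma_i$ as in the definition, then $t(x)\ge y_d/2\ge|y|/4$. Since $t$ is Lipschitz, we deduce
$$\operatorname{dist}(x,Z_i)\le C\big(\rho(x)+\operatorname{dist}(x,\Sigma_i)\big)\quad\text{on }\Omega\cap B_{2r}.\tag{7}$$

Let $\rho_0$ and $\rho_i$ be regularized distances to $\{t\le0\}$ and $\Sigma_i$. They are comparable to the true distances and smooth where positive, with derivatives of order $k$ bounded by $C_k\operatorname{dist}^{1-k}$ [16, Chapter VI, Theorem 2]. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. Fix also a cut-off $\zeta_0\in C_c^\infty(B_{2r})$ equal to one on $B_r$. For $s>0$ set
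$$\zeta:=\zeta_0\,\big(1-\psi(\rho_0/s)\big),\qquad\chi_i:=\psi(\rho_i/\rho_0).$$
On the support of $\zeta\chi_i$, (4) and (7) give $|\nabla\bar u_i|\le Ct$. Moreover,
$$|\Delta(\zeta\chi_i)|\le C\big(1+t^{-2}1_{T_0\cup T_i}\big),\qquad T_0:=\{s\le\rho_0\le2s\},\quad T_i:=\{0<\rho_0\le\rho_i\le2\rho_0\}.$$
On $T_0$ we have $s/C\le t\le Cs$, and on $T_i$ we have $\sigma_i(x')/C\le t\le\sigma_i(x')$. Thus the integral of $t^{-1}1_{T_0\cup T_i}$ along each vertical line is at most $C$. The last term in (6) is therefore bounded independently of $s$, and $s\downarrow0$ gives the bound for $|D\bar\lambda|(\Omega\cap B_r)$.

Summing over the cover and using $n\bar\mu=\mathbf 1\cdot(g+\bar\lambda)$ completes the proof. □

From now until the end of Section 4, we assume (H). We encode the multipliers in a single vector field $\bar w$:
$$\omega_i:=\frac{(\bar u_i-\frac1{2n})_+}{\sum_k(\bar u_k-\frac1{2n})_+},\qquad\bar w:=-\bar\lambda+(\bar\mu+\mathbf 1\cdot\bar\lambda)\,\omega.$$
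The denominator is at least $\frac12$, so $\omega\in\mathbb V$ is continuous and $\bar w$ is a bounded BV function. By construction,
$$\mathbf 1\cdot\bar w=\bar\mu,\qquad\bar w_i=-\bar\lambda_i\ \text{ on }\{\bar u_i\le\tfrac1{2n}\}.\tag{8}$$
By [2, Proposition 3.21] and truncation, we extend $\bar w$ to a bounded BV function on $\mathbb R^d$ with comparable norms and $|D\bar w|(\Gamma)=0$. Its standard mollification $w_h$ at scale $h$ satisfies
$$|w_h-\bar w|^2+h^2|\nabla w_h|^2\le CN_h,\qquad N_h(x):=h^{-d}\int_{B_h(x)}|\bar w(y)-\bar w(x)|^2dy.\tag{9}$$

For a Borel set $O$, let $O_s$ denote its open $s$-neighborhood. We claim that
$$\frac1h\int_ON_h\,dx\le C\int_{O_{3h}}\min\big\{1,h^{1-d}|D\bar w|(B_{4h}(y))\big\}^{1/d}\,d|D\bar w|(y).\tag{10}$$
To see this, let $\operatorname{osc}(\xi)$ be the mean of $|\bar w(x)-\bar w(y)|^2$ over $x,y\in B_{2h}(\xi)$, and let $m(\xi):=h^{1-d}|D\bar w|(B_{2h}(\xi))$. Averaging over $\xi\in B_h(x)$ shows that $\int_ON_h\,dx\le C\int_{O_h}\operatorname{osc}\,d\xi$. The boundedness of $\bar w$ and the Sobolev-Poincaré inequality with exponent $1+1/d$ give $\operatorname{osc}\le Cm\min\{1,m\}^{1/d}$. Now (10) follows from Fubini's theorem. In particular, for $h\le1$,
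$$\int_\Omega N_h\,dx\le Ch,\qquad\|w_h-\bar w\|\le Ch^{1/2},\qquad\|w_h\|_{\mathbb V}\le Ch^{-1/2}.\tag{11}$$

**Theorem 2.3.** *Assume* (H). *Put $a:=\frac12\|\bar\eta\|^2$ and $\gamma_0:=12n(n+1)M^2$. For $\gamma_0\le\gamma_1<\gamma_2\le\infty$,*
$$\|u^{\gamma_1}-u^{\gamma_2}\|_{\mathbb V}\le C\big(\gamma_1^{-3/4}-\gamma_2^{-3/4}\big),\qquad\|\eta^{\gamma_1}-\eta^{\gamma_2}\|\le C\big(\gamma_1^{-1/4}-\gamma_2^{-1/4}\big).$$
*On $[\gamma_0,\infty)$ the function $\theta'$ is locally Lipschitz, and $|\theta''(\gamma)+2a\gamma^{-3}|\le C\gamma^{-7/2}$ a.e. The constant depends only on $\Omega$, $n$, $\|f\|_{L^\infty}$ and $|Df|(\Omega)$.*

*Proof.* By (2), $\delta\lambda_i=0$ on $\{\bar u_i>\frac1{2n}\}$. Hence (8) gives $(\delta\eta,\bar\eta)=-(A\delta u,\bar w)$, and so
$$(\delta\eta,\eta^{\gamma_2})=(\delta\eta,\eta^{\gamma_2}-\bar\eta)-(A\delta u,\bar w-w_h)-(\delta u,w_h)_{\mathbb V}.$$
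Let $X^2$ be the left-hand side of (3), and take $h=\varepsilon_1^{1/2}$. Since $|A\delta u|\le C|\delta\eta|$, (11) yields
$$|(\delta\eta,\eta^{\gamma_2})|\le X\big(\varepsilon_1^{-1/2}\|\eta^{\gamma_2}-\bar\eta\|+C\varepsilon_1^{-1/4}\big).\tag{12}$$
For $\gamma_2=\infty$, (3) and (12) give $X\le C\varepsilon_1^{3/4}$. Thus $\|\eta^\gamma-\bar\eta\|\le C\varepsilon^{1/4}$ for all $\gamma\ge\gamma_0$. Inserting this into (12) and using (3) again, we obtain for every $\gamma_2$
$$X\le C(\varepsilon_1-\varepsilon_2)\varepsilon_1^{-1/4}.$$
Both estimates follow, since $s(\varepsilon_1-\varepsilon_2)\varepsilon_1^{s-1}\le\varepsilon_1^s-\varepsilon_2^s$ for $0<s<1$.

Finally, put $\alpha(\varepsilon):=\frac12\|\eta^\gamma\|^2$, so that $\alpha(0)=a$ and $\theta'(\gamma)=\varepsilon^2\alpha(\varepsilon)$. We have
$$\alpha(\varepsilon_1)-\alpha(\varepsilon_2)=\tfrac12\|\delta\eta\|^2+(\delta\eta,\eta^{\gamma_2}).\tag{13}$$
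By the above, the modulus of (13) is at most $C(\varepsilon_1-\varepsilon_2)\varepsilon_1^{-1/2}$. The last assertion now follows from $\theta''=-2\varepsilon^3\alpha-\varepsilon^4\alpha'$. □

## 3 Asymptotics of the First-Order System

We now show that the leading part of the error is concentrated in layers of width $h:=\gamma^{-1/2}$ around the jumps of $\bar\eta$. By (2), the rescaled error $w^\gamma:=\gamma(u^\gamma-\bar u)$ is uniformly bounded for large $\gamma$. For $v\in\mathbb R^n$ define
$$W^\gamma(x,v):=\tfrac12(\mathbf 1\cdot v-\bar\mu)^2+\tfrac12|(\gamma\bar u+v)_--\bar\lambda|^2+\bar\lambda\cdot(\gamma\bar u+v)_+ .$$
This function is non-negative. Its gradient
$$\nabla_vW^\gamma=(\mathbf 1\cdot v-\bar\mu)\mathbf 1-(\gamma\bar u+v)_-+\bar\lambda$$
is monotone and $(n+1)$-Lipschitz in $v$, so $W^\gamma$ is convex in $v$. By (1),
$$\varepsilon Aw^\gamma+\nabla_vW^\gamma(\cdot,w^\gamma)=0.\tag{14}$$

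Expand $\theta(\gamma)=\frac12\|\bar u-\varphi+\varepsilon w^\gamma\|_{\mathbb V}^2+\frac\varepsilon2\|\eta^\gamma\|^2$, and use $\mathbf 1\cdot w^\gamma=\mu^\gamma$ and $\bar\lambda\cdot w^\gamma=\bar\lambda\cdot(\gamma u^\gamma_+-\lambda^\gamma)$. This gives the identity
$$\theta(\gamma)=\theta_\infty-a\varepsilon+\varepsilon\int_\Omega e_\gamma\,dx+\frac{\varepsilon^2}2\|w^\gamma\|^2,\qquad e_\gamma:=\frac\varepsilon2|\nabla w^\gamma|^2+W^\gamma(\cdot,w^\gamma).\tag{15}$$

### 3.1 The Layer Problem

Let $J\subset\Omega$ be the approximate jump set of $\bar\eta$, with unit normal $\nu$ and traces $\eta^\pm=(\lambda^\pm,\mu^\pm)$. Thus, for $x\in J$, we have $\eta^+\neq\eta^-$, and $\bar\eta(x+h\,\cdot)$ converges in $L^1_{\rm loc}$ to the function equal to $\eta^\pm$ on $\{\pm y\cdot\nu>0\}$. We use the following facts from [2, Theorems 2.83, 3.77 and 3.78].

- Up to an $\mathcal H^{d-1}$-null set, $J$ is an increasing union of compact sets $K^j$, each contained in finitely many Lipschitz graphs.
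- If $K\subset K^j$ is compact, then for $\mathcal H^{d-1}$-a.e. $x\in K$ the restriction of $\mathcal H^{d-1}$ to $(K-x)/h$ converges weakly\* to its restriction to $\nu^\perp$.
- The BV function $\kappa:=\Delta\bar u$ has one-sided traces $\kappa^\pm$ in the same $L^1_{\rm loc}$ sense at $\mathcal H^{d-1}$-a.e. $x\in J$.

Let $I(x):=\{i\mid\bar u_i(x)=0\}$. We call $x\in J$ *admissible* if $\kappa^\pm$ exist and $\operatorname{dist}(y,(Z_i-x)/h)\to0$ for all $y\in\nu^\perp$ and $i\in I(x)$. Taking $K=K^j\cap Z_i$ above shows that $\mathcal H^{d-1}$-a.e. $x\in J$ is admissible.

For admissible $x$ and $\pm t>0$, put $U_i(t):=\frac12\kappa_i^\pm t^2$ and
$$W_x(t,v):=\tfrac12(\mathbf 1\cdot v-\mu^\pm)^2+\sum_{i\in I(x)}\Big[\tfrac12\big((U_i(t)+v_i)_--\lambda_i^\pm\big)^2+\lambda_i^\pm(U_i(t)+v_i)_+\Big].$$
The layer problem is
$$v''(t)=\nabla_vW_x(t,v(t))\ \text{ on }\mathbb R,\qquad v\in W^{2,\infty}(\mathbb R)^n.\tag{L$_x$}$$
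It is the multiphase counterpart of the formal inner problem in [11].

**Proposition 3.1.** *Assume* (H) *and let $x\in J$ be admissible. Then* (L$_x$) *has a solution $v_x$. The functions $v_x'$ and $W_x(\cdot,v_x)$ do not depend on the choice of solution, and $v_x''\not\equiv0$. As $\gamma\to\infty$, the functions*
$$\varepsilon|\nabla w^\gamma|^2,\qquad W^\gamma(\cdot,w^\gamma),\qquad|\varepsilon Aw^\gamma|^2,$$
*evaluated at $x+hy$, converge in $L^1_{\rm loc}(\mathbb R^d)$ to $|v_x'|^2$, $W_x(\cdot,v_x)$ and $|v_x''|^2$, respectively, evaluated at $y\cdot\nu$.*

*Proof.* We first identify the limit of $U_i^h(y):=\gamma\bar u_i(x+hy)$. If $i\notin I(x)$, then $U_i^h\to\infty$ locally uniformly, and $\bar\lambda_i=0$ near $x$. If $i\in I(x)$, then (4) gives
$$0\le U_i^h(y)\le C\operatorname{dist}(y,(Z_i-x)/h)^2\le C|y|^2,$$
and $\Delta U_i^h=\kappa_i(x+h\,\cdot)$ is bounded. So $U_i^h$ is precompact in $C^1_{\rm loc}$. Any limit is non-negative and vanishes on $\nu^\perp$, so its gradient vanishes there too. Its difference from $U_i(y\cdot\nu)$ is an entire harmonic function with zero Cauchy data on $\nu^\perp$, and is therefore zero. Hence $U_i^h\to U_i(y\cdot\nu)$.

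By (14) and Theorem 2.1, the functions $v^h(y):=w^\gamma(x+hy)$ and their Laplacians are uniformly bounded. Along a subsequence, $v^h\to v$ in $C^1_{\rm loc}$ and $\Delta v^h\to\Delta v$ in $L^1_{\rm loc}$. Here $v$ and $\Delta v$ are bounded, and
$$\Delta v=\nabla_vW_x(y\cdot\nu,v)\quad\text{in }\mathbb R^d.$$

We show that $v$ depends only on $y\cdot\nu$ by a sliding argument, cf. [3]. For $\tau\perp\nu$ let $z:=v(\cdot+\tau)-v$. The convexity of $W_x$ gives
$$\Delta|z|^2\ge2|\nabla z|^2.\tag{16}$$
Choose $y_k$ with $|z(y_k)|\to\sup|z|$. A subsequence of $v(\cdot+y_k)$ converges in $C^1_{\rm loc}$ to a bounded function $\tilde v$. Then $\tilde z:=\tilde v(\cdot+\tau)-\tilde v$ satisfies (16), and $|\tilde z|$ attains its maximum $\sup|z|$ at the origin. By the strong maximum principle $|\tilde z|$ is constant, and by (16) so is $\tilde z$. Since $\tilde v(k\tau)-\tilde v(0)=k\tilde z$ is bounded in $k$, we get $\tilde z=0$ and thus $z=0$. Hence $v(y)=v_x(y\cdot\nu)$, where $v_x$ solves (L$_x$).

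Next, let $v$ and $v+z$ both solve (L$_x$). Then (16) holds on $\mathbb R$. The bounded convex function $|z|^2$ is constant, so $z$ is constant. Consequently $\nabla_vW_x(t,v+z)=\nabla_vW_x(t,v)$. Multiplying the difference by $z$ gives
$$(\mathbf 1\cdot z)^2+\sum_{i\in I(x)}z_i\big[(U_i+v_i)_--(U_i+v_i+z_i)_-\big]=0.$$
Each term is non-negative. Therefore $\mathbf 1\cdot z=0$, and $(U_i+v_i)_-\equiv0$ whenever $i\in I(x)$ and $z_i\ne0$. It follows that $z\cdot v''=\sum_{i\in I(x)}z_i\lambda_i^\pm$ is constant on each half-line. As $v$ is bounded, $z\cdot v''=0$. Thus $z\cdot\nabla_vW_x$ vanishes at both $v$ and $v+z$, and convexity gives $W_x(t,v+z)=W_x(t,v)$.

The three asserted limits hold along the subsequence chosen above. They do not depend on that subsequence, so they hold as $\gamma\to\infty$.

Finally, $v_x''$ jumps at $t=0$ by $(\lambda^+-\lambda^-)-(\mu^+-\mu^-)\mathbf 1$. There is some $j\notin I(x)$, and $\lambda_j^\pm=0$ for this index. A zero jump would thus force $\eta^+=\eta^-$, which is impossible on $J$. □

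### 3.2 Expansion of the Error and the Value Function

We define
$$c:=\int_J\int_{\mathbb R}|v_x'|^2\,dt\,d\mathcal H^{d-1}(x),\qquad b:=\frac c2+\int_J\int_{\mathbb R}W_x(t,v_x)\,dt\,d\mathcal H^{d-1}(x).$$
The inner integrals are measurable in $x$. Indeed, by Proposition 3.1 they are iterated limits of integrals over cylinders with axis $\nu(x)$. We can now state the main result.

**Theorem 3.2.** *Let $\Omega$ be a bounded Lipschitz domain, let $n\ge2$, and assume* (H). *Then $b$ and $c$ are finite, and the following hold as $\gamma\to\infty$.*

1. *$\gamma^{3/2}\|u^\gamma-\bar u\|_{\mathbb V}^2\to c$.*
2. *With $a=\frac12\|\bar\eta\|^2$,*
$$\theta(\gamma)=\theta_\infty-a\gamma^{-1}+b\gamma^{-3/2}+o(\gamma^{-3/2}),\qquad\theta'(\gamma)=a\gamma^{-2}-\tfrac32b\gamma^{-5/2}+o(\gamma^{-5/2}).$$
3. *If $\mathcal H^{d-1}(J)=0$, then $b=c=0$. Otherwise $b>0$, $c>0$ and $\liminf\gamma^{1/4}\|\eta^\gamma-\bar\eta\|>0$.*

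*Proof.* Let $F_\gamma$ be one of $\varepsilon|\nabla w^\gamma|^2$, $e_\gamma$ and $|\varepsilon Aw^\gamma|^2$, and let $F_x(t)$ be its limit from Proposition 3.1. Since $|\varepsilon Aw^\gamma|\le C|\eta^\gamma-\bar\eta|$, we have $0\le F_\gamma\le Ce_\gamma$ in each case. We shall prove that
$$\frac1h\int_\Omega F_\gamma\,dx\to\int_J\int_{\mathbb R}F_x\,dt\,d\mathcal H^{d-1}<\infty.\tag{17}$$
Fix $K=K^j$ and $R\ge4$. The Minkowski content of a compact rectifiable set equals its Hausdorff measure [6, 3.2.39]. This means that
$$h^{-1}|K_{Rh}|\to2R\,\mathcal H^{d-1}(K).\tag{18}$$

*Step 1: the contribution near $K$.* Let $m_h(\xi):=h^{1-d}\mathcal H^{d-1}(K\cap B_{Rh}(\xi))$. By Fubini's theorem,
$$\frac1h\int_{K_{Rh}}F_\gamma\,dx\ge\int_K\int_{B_R(0)}\frac{F_\gamma(x+hy)}{m_h(x+hy)}\,dy\,d\mathcal H^{d-1}(x),$$
where the quotient is read as zero if $m_h=0$. For a.e. $x\in K$, the denominator converges to $\mathcal H^{d-1}(\nu^\perp\cap B_R(y))$. This is the measure of the slice of $B_R(0)$ at height $y\cdot\nu$. By Proposition 3.1 and Fatou's lemma, the lower limit of the left-hand side is therefore at least $\int_K\int_{-R}^RF_x\,dt\,d\mathcal H^{d-1}$.

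The functions $w^\gamma$, $\varepsilon\Delta w^\gamma$ and $\eta^\gamma$ are bounded, and $\bar\lambda\cdot(\gamma\bar u+w^\gamma)_+=\bar\lambda\cdot w^\gamma_+$. Together with the interior gradient estimate at scale $h$, this gives $F_\gamma\le C_0$ on $K_{Rh}$ for small $h$. We may thus apply the same lower bound to $C_0-F_\gamma$. In view of (18),
$$\frac1h\int_{K_{Rh}}F_\gamma\,dx\to\int_K\int_{-R}^RF_x\,dt\,d\mathcal H^{d-1}.\tag{19}$$

*Step 2: a local energy bound.* For $\gamma\ge2n\|\bar w\|_{L^\infty}$, (8) and complementarity give $W^\gamma(\cdot,\bar w)=0$. Thus $\bar w(x)$ minimizes $W^\gamma(x,\cdot)$, and $W^\gamma(\cdot,w_h)\le C|w_h-\bar w|^2$.

Let $\zeta$ be Lipschitz with $0\le\zeta\le1$, and test (14) with $\zeta^2(w^\gamma-w_h)$. By convexity,
$$\nabla_vW^\gamma(\cdot,w^\gamma)\cdot(w^\gamma-w_h)\ge W^\gamma(\cdot,w^\gamma)-W^\gamma(\cdot,w_h).$$
Since $w^\gamma$ and $w_h$ are uniformly bounded, we obtain
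$$\int_\Omega\zeta^2\big(\varepsilon|\nabla w^\gamma|^2+W^\gamma(\cdot,w^\gamma)\big)dx\le\int_\Omega\Big(\zeta^2W^\gamma(\cdot,w_h)+\varepsilon\zeta|\nabla w^\gamma|\big(\zeta|\nabla w_h|+C|\nabla\zeta|\big)\Big)dx+C\varepsilon.$$
Young's inequality and (9) now give
$$\int_\Omega\zeta^2e_\gamma\,dx\le C\int_\Omega\big(\zeta^2N_h+h^2|\nabla\zeta|^2+h^2\big)\,dx,\tag{20}$$
with $C$ independent of $\zeta$ and $\gamma$. Taking $\zeta\equiv1$ and using (11), we see that the left-hand side of (17) is bounded. By (19) and monotone convergence, the right-hand side of (17) is finite and is at most the lower limit of the left-hand side.

*Step 3: the contribution away from $K$.* In (20) choose
$$\zeta:=\min\big\{1,\big(\operatorname{dist}(\cdot,K)/(Rh)-1\big)_+\big\}.$$
By (18), $\limsup h\int|\nabla\zeta|^2dx\le4\mathcal H^{d-1}(K)/R$.

For the term with $N_h$, we use the principle that quadratic oscillations of a bounded BV function detect only its jumps, cf. [14]. Let
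$$\Theta:=\Big\{y\ \Big|\ \limsup_{r\downarrow0}r^{1-d}|D\bar w|(B_r(y))>0\Big\}.$$
Apply (10) with $O=\Omega\setminus K_{Rh}$, and note that $O_{3h}\cap K=\emptyset$. The reverse Fatou lemma gives
$$\limsup\frac1h\int_\Omega\zeta^2N_h\,dx\le C|D\bar w|\big((\Theta\cap\overline\Omega)\setminus K\big).$$
The set $\Theta$ is $\sigma$-finite for $\mathcal H^{d-1}$, so only the jump part of $D\bar w$ charges it [2, Theorem 2.56 and Proposition 3.92]. Since $\omega$ is continuous, $\bar w$ has an approximate limit wherever $\bar\eta$ has one, which is the case $\mathcal H^{d-1}$-a.e. in $\Omega\setminus J$ [2, Theorem 3.78]. Also, $|D\bar w|$ vanishes on $\Gamma$ and on $\mathcal H^{d-1}$-null sets. Hence the last bound is at most $C|D\bar w|(J\setminus K)$. Altogether,
$$\limsup\frac1h\int_{\Omega\setminus K_{2Rh}}F_\gamma\,dx\le C|D\bar w|(J\setminus K)+\frac CR\,\mathcal H^{d-1}(K).$$
Add (19) with $2R$ in place of $R$. Letting $R\to\infty$ and then $j\to\infty$ proves (17).

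*Step 4: conclusion.* We have $\gamma^{3/2}\|u^\gamma-\bar u\|_{\mathbb V}^2=h^{-1}\int_\Omega\varepsilon|\nabla w^\gamma|^2dx+O(h)$, so (17) proves 1. The expansion of $\theta$ follows from (15) and (17).

Put $r(\varepsilon):=\theta(1/\varepsilon)-\theta_\infty+a\varepsilon$, so that $r'=a-\alpha$. By (3) and (13), $\alpha$ is non-increasing. Hence $r$ is convex, and $r'(\varepsilon)$ lies between the secant slopes over $[(1-s)\varepsilon,\varepsilon]$ and $[\varepsilon,(1+s)\varepsilon]$. Insert $r(\varepsilon)=b\varepsilon^{3/2}+o(\varepsilon^{3/2})$, and let first $\varepsilon\downarrow0$ and then $s\downarrow0$. This gives $\varepsilon^{-1/2}r'(\varepsilon)\to\frac32b$. As $\theta'=\varepsilon^2(a-r')$, this proves 2.

Finally, neither $v_x'$ nor $v_x''$ vanishes identically at an admissible point. Thus 3. follows from the definitions of $b$ and $c$ and from (17) with $F_\gamma=|\varepsilon Aw^\gamma|^2\le C|\eta^\gamma-\bar\eta|^2$. □

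## 4 Path-Following Scheme

The scheme of [1, Section 4] aims to reduce the gap $\theta_\infty-\theta(\gamma_k)$ by a prescribed factor $\tau_k$ in each step. Since the gap is unknown, it uses a model $C_{1,k}-C_{2,k}/(E_k+\gamma)$ that vanishes at $0$ and matches $\theta$ and $\theta'$ at $\gamma_k$. The update is
$$\gamma_{k+1}=\frac{C_{2,k}}{\tau_k|C_{1,k}-\theta(\gamma_k)|}-E_k,\qquad E_k=\frac{\|\eta^{\gamma_k}\|^2}{\|u^{\gamma_k}-\varphi\|_{\mathbb V}^2}.\tag{21}$$
Theorem 3.2 determines its effect on the true gap and on the iterates.

**Corollary 4.1.** *Assume* (H) *and $\varphi\notin\mathcal G$. Let $\gamma_1>0$ and $0<\tau_k\le\bar\tau<1$, and let $\gamma_k$ be generated by* (21) *with exact solutions of* (P$_\gamma$). *Then $\gamma_k\to\infty$ and*
$$\frac{\theta_\infty-\theta(\gamma_{k+1})}{\theta_\infty-\theta(\gamma_k)}=\tau_k\Big(1+\frac ba\big(1-\sqrt{\tau_k}\big)\gamma_k^{-1/2}+o(\gamma_k^{-1/2})\Big).$$
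*If $\mathcal H^{d-1}(J)>0$, then also*
$$\|u^{\gamma_{k+1}}-\bar u\|_{\mathbb V}=\tau_k^{3/4}(1+o(1))\,\|u^{\gamma_k}-\bar u\|_{\mathbb V}.$$

*Proof.* Since $\varphi\notin\mathcal G$, (1) shows that $a,\theta_\infty>0$, $u^\gamma\ne\varphi$ and $\eta^\gamma\ne0$. Thus $E_k>0$. From $C_{1,k}-\theta(\gamma_k)=C_{2,k}/(E_k+\gamma_k)$ we get
$$\tau_k\gamma_{k+1}=\gamma_k+(1-\tau_k)E_k.$$
Hence $\gamma_k\to\infty$. By Theorem 2.3, $E_k\to a/\theta_\infty$, so $\gamma_k/\gamma_{k+1}=\tau_k(1+O(\gamma_k^{-1}))$. Both assertions now follow from Theorem 3.2. □

## 5 Examples

The first example shows that the orders cannot be improved by assuming a smoother $f$, on any domain and for any $n\ge2$.

**Example 5.1.** After a translation, let $\overline B_r(0)\subset\Omega$ with $r\le1$. Put $P:=(r^2-|x|^2)^2$ and $g:=-\Delta P+P$, so that $g=-8r^2$ on $\partial B_r$. Choose $0\le\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\overline B_r$ and $g<0$ on $\operatorname{supp}\chi\setminus B_r$. The functions $q:=P1_{B_r}$ and $s:=-\chi g1_{\Omega\setminus B_r}\ge0$ satisfy $Aq=\chi g+s$.

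Let $\varphi:=A^{-1}f$ with the smooth right-hand side $f:=(\chi g,1-\chi g,0,\dots,0)$. Then (1) with $\varepsilon=0$ is solved by
$$\bar u=(q,1-q,0,\dots,0),\qquad\bar\lambda=(2s,0,s,\dots,s),\qquad\bar\mu=s.$$
Thus $J=\partial B_r$, and the exponents $3/4$ and $1/4$ in Theorem 2.3 are exact by Theorem 3.2.

The order $\gamma^{-1}$ in $L^\infty$ is exact whenever $f$ is bounded and $\varphi\notin\mathcal G$. Indeed, $|\eta^\gamma|\le C\gamma|u^\gamma-\bar u|$ and $\eta^\gamma\rightharpoonup\bar\eta\ne0$.

The second example shows that some condition on $\varphi$ is needed.

**Example 5.2.** Let $\varphi=(\frac1n+\psi)\mathbf 1$ with $\psi\in V$ and $|\psi|\le\frac1{2n}$. Put
$$T_\gamma\psi:=(A+n\gamma)^{-1}A\psi=\psi-n\gamma(A+n\gamma)^{-1}\psi.$$
The maximum principle gives $|T_\gamma\psi|\le\frac1n$. Hence $u^\gamma=(\frac1n+T_\gamma\psi)\mathbf 1$ and $\bar u=\frac1n\mathbf 1$.

Testing with $\psi=k^{-1}\sin(kx_1)$ and letting $k\to\infty$ shows that the norms of $T_\gamma:V\cap L^\infty\to V$ are bounded away from zero. By the uniform boundedness principle, no rate of convergence holds for all $\varphi\in\mathbb V$.

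Moreover, suppose that $\|T_\gamma\psi\|_V=O(\gamma^{-s})$ with $s>\frac12$. Then the spectral component of $A\psi$ in $[\gamma,2\gamma)$ has $L^2$-norm $O(\gamma^{1/2-s})$, so $A\psi\in L^2(\Omega)$. This fails for every non-constant affine $\psi$. Thus the boundary condition contained in (H) cannot be omitted, even for smooth $\varphi$.

## 6 Summary

The Moreau-Yosida path of [1] is globally Lipschitz continuous for every $\varphi\in\mathbb V$, and it converges with order $\gamma^{-1}$ in $L^\infty$ when $A\varphi$ is bounded. If $A\varphi$ also has bounded variation, then so do the multipliers, up to the Lipschitz boundary. In this case the $H^1$-error is $(\sqrt c+o(1))\gamma^{-3/4}$ and the value function has a three-term expansion. With exact inner solves, the parameter update of [1] then attains its target reduction factor asymptotically. Inexact solves and discretization errors are not treated here.

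## References

[1] L. Adam, M. Hintermüller, and T. M. Surowiec. A semismooth Newton method with analytical path-following for the $H^1$-projection onto the Gibbs simplex. WIAS Preprint No. 2340, 2016.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Boletim da Sociedade Brasileira de Matemática*, 22:1–37, 1991.

[4] H. Brézis and D. Kinderlehrer. The smoothness of solutions to nonlinear variational inequalities. *Indiana University Mathematics Journal*, 23:831–844, 1974.

[5] H. Brézis and G. Stampacchia. Sur la régularité de la solution d'inéquations elliptiques. *Bulletin de la Société Mathématique de France*, 96:153–180, 1968.

[6] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

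[8] D. Hafemeyer, C. Kahle, and J. Pfefferer. Finite element error estimates in $L^2$ for regularized discrete approximations to the obstacle problem. arXiv:1811.09260, 2018.

[9] M. Hintermüller and K. Kunisch. Path-following methods for a class of constrained minimization problems in function space. *SIAM Journal on Optimization*, 17(1):159–187, 2006.

[10] M. Hintermüller, A. Schiela, and W. Wollner. The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control. *SIAM Journal on Optimization*, 24(1):108–126, 2014.

[11] S. D. Howison, C. Reisinger, and J. H. Witte. The effect of non-smooth payoffs on the penalty approximation of American options. *SIAM Journal on Financial Mathematics*, 4:539–574, 2013. arXiv:1008.0836.

[12] T. Kato. Schrödinger operators with singular potentials. *Israel Journal of Mathematics*, 13:135–148, 1972.

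[13] R. H. Nochetto. Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries. *Numerische Mathematik*, 54:243–255, 1988.

[14] A. Poliakovsky. Jump detection in Besov spaces via a new BBM formula. Applications to Aviles-Giga-type functionals. *Communications in Contemporary Mathematics*, 20(7):1750096, 2018.

[15] J. F. Rodrigues and L. Santos. On a constrained reaction-diffusion system related to multiphase problems. arXiv:0711.2814, 2007.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
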